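\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\begin{document}
\title{On the Ergodic Control of Large Ensembles\\ with Discontinuous Responses,\\ for Almost Every Invertible Non-linear Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees of unique ergodicity for an ensemble of agents under feedback usually require a contracting loop and responses with a modulus of continuity. We show that, for almost every smooth non-linear filter, neither is needed once the ensemble is large. We consider finite-state agents with response probabilities bounded away from zero, invertible filter and controller updates on a compact trapping region, and a controller whose state is fully actuated by the filter output. If a single mode of the loop is globally attracting, then there is at most one invariant measure, whatever the Borel response functions. If the responses are continuous at almost every state, this measure exists, is attractive, and determines the time averages from every initial state. The main step is that, for almost every such filter, all stationary ergodic inputs of sufficiently high entropy produce absolutely continuous states.
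\end{abstract}

\section{Introduction}

An operator who coordinates electric vehicles, household loads, or drivers looking for parking typically measures aggregate demand, filters it, and broadcasts a price. The agents then respond at random. For the operator to promise anything to an individual agent, that agent's long-run share must not depend on how the system was started. Fioravanti et al.~\cite{Fioravanti} expressed this requirement as unique ergodicity of an iterated random function (IRF) with state-dependent probabilities.

The standard guarantees \cite{Fioravanti,Marecek} rest on the theorem of Barnsley et al.~\cite{BDEG}, which asks for contraction on average and for Dini-continuous probabilities. Both assumptions are restrictive. Non-linear filters need not contract, relays and deadbands are discontinuous \cite{Difonzo}, and the operator rarely knows the response functions. Kungurtsev, Mare\v{c}ek, Ghosh, and Shorten \cite{KMGS} proposed to deduce unique ergodicity from the stability of the individual modes of the loop, and their main theorem assumes no continuity of the responses. In that generality the statement fails, as we show in Section~\ref{s:discussion}. Indeed, even for two affine contractions, continuous positive probabilities do not ensure uniqueness \cite{BK,Stenflo}, and positive results such as \cite{JO} need a modulus of continuity.

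We prove that such failures are exceptional when the ensemble is large. Our setting has finite-state agents, probabilities bounded away from zero, smooth invertible updates on a compact trapping region, and a fully actuated controller state. There, for almost every filter in the sense of prevalence, one globally attracting mode implies that the loop has at most one invariant measure, for \emph{all Borel responses at once}. If the responses are continuous at almost every state, the measure exists and is attractive (Theorem~\ref{thm:main}). The other modes may be unstable or chaotic. The result rests on a statement that involves no agents. For almost every filter, \emph{every} stationary ergodic input whose entropy exceeds an explicit threshold yields an absolutely continuous state (Theorem~\ref{thm:entropy}). This includes inputs designed with full knowledge of the filter.

For noise with a density, uniqueness follows from accessibility and an attracting state \cite{MC}; see also \cite{Araujo}. An ensemble, however, produces finitely supported noise. For such noise without contraction, there are Doeblin and splitting criteria (see \cite{Shafiei}), essential spectral gaps for conservative systems that coexpand on average \cite{DD}, equidistribution results near the conservative regime \cite{BZ}, and absolute continuity results on surfaces \cite{BLOR}, building on Tsujii \cite{Tsujii}. These works choose the maps independently of the state. For typical contractions of the line, absolute continuity is known for a given family of H\"older state-dependent probabilities \cite{BSSS}, and there are dimension results valid for all ergodic measures simultaneously \cite{BSS}. We know of no earlier result that gives absolute continuity for all inputs of high entropy, or uniqueness for all Borel probabilities, for typical smooth maps.

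Our main tool is a high-frequency bound for weighted sums of composition operators. It has the form of Haagerup's inequality for free groups \cite{Haagerup}, and is related to the restricted spectral gaps of \cite{BY,BISG}. We prove it by the trace method, with the counting of walks in bicycle-free graphs developed for random regular graphs \cite{Bordenave,MOP}. The absence of bicycles comes from Stallings folds \cite{Stallings} and a multiscale perturbation, in the spirit of \cite{KH}. The duality between integral inequalities and entropy inequalities \cite{CC} then turns the bound into a statement about arbitrary stationary inputs.

\section{The Closed Loop as an IRF with Borel Probabilities}\label{s:model}

We use the feedback structure of \cite{KMGS}. There are $N$ agents, each with finitely many states, transition maps, and output maps. Their joint state is $s\in\bS$. A \emph{mode} $m\in\bM$ is a choice of one transition map and one output map for each agent. In mode $m$, the joint state moves to $\sigma_m(s)$ and the aggregate demand is $y_m(s)$. We rescale the aggregate demand and assume that it lies in a countable set $\bY\subset[0,1]$, such as the rationals, which is fixed throughout.

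The filter has state $z\in Z\subset\R^{n_f}$ and the controller has state $x_c\in X_c\subset\R^{n_c}$. Here $Z$ and $X_c$ are closed balls, $n_f\ge1$, and $n_c\ge0$. Put $x=(z,x_c)$, $X=Z\times X_c$, and $d=n_f+n_c$. The dynamics are
\begin{align*}
z(k+1)&=\mathcal W_f(z(k),y(k)), & \hat y(k)&=\mathcal H_f(z(k),y(k))\in\R^p,\\
x_c(k+1)&=\mathcal W_c(x_c(k),\hat y(k)), & \pi(k)&=\mathcal H_c(x(k)).
\end{align*}
The map $\mathcal W_c$, which incorporates the reference value, is fixed and $C^\infty$. We assume that it is \emph{fully actuated}: its derivative with respect to $\hat y$ has rank $n_c$ everywhere. This covers static controllers and the first-order lag approximant of PI control. A \emph{filter} is an element $f=(\mathcal W_f,\mathcal H_f)$ of the Fr\'echet space $C^\infty(Z\times[0,1];\R^{n_f+p})$. Write
\[
W_y(z)=\mathcal W_f(z,y),\qquad F_y(z,x_c)=\big(W_y(z),\,\mathcal W_c(x_c,\mathcal H_f(z,y))\big),
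\]
and $F_w=F_{y_{n-1}}\circ\dots\circ F_{y_0}$ for a word $w=(y_0,\dots,y_{n-1})$.

\begin{definition}
A filter is \emph{$L$-admissible} if, for each $y\in[0,1]$, the map $F_y$ sends $X$ into its interior, and both $F_y$ and $W_y$ change distances by a factor between $L^{-1}$ and $L$.
\end{definition}

For such a filter $L>1$, and $X_0=\bigcup_yF_y(X)$ is a compact subset of $\operatorname{int}X$.

The state of the loop is $\omega=(s,x)$. Mode $m$ sends it to
\[
\Phi_m(\omega)=(\sigma_m(s),F_{y_m(s)}(x))
\]
and is selected with probability $q_m(\omega)$. In the model of \cite{KMGS}, $q_m$ is the product of the agents' response probabilities, evaluated at the signal $\pi$. We assume only that the $q_m$ are Borel functions of $\omega$. The transition operator is
\[
\bP u(\omega)=\sum_{m\in\bM}q_m(\omega)\,u(\Phi_m(\omega)).
\]
A probability measure $\mu$ is \emph{invariant} if $\mu\bP=\mu$. It is \emph{attractive} if $\lambda\bP^k\to\mu$ weakly for every initial law $\lambda$. Densities and null sets on $\bS\times X$ refer to the product of counting measure and Lebesgue measure.

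The size of the ensemble enters only through the largest atom of the demand,
\[
\rho=\sup_{s,x,y}\ \sum_{m:\,y_m(s)=y}q_m(s,x).
\]

\begin{lemma}\label{lem:atoms}
Suppose that the agents act independently given $\omega$, and that in every state each agent has two distinct demands of probability at least $\delta$ each. Then $\rho\le(2\delta(N+1))^{-1/2}$.
\end{lemma}
\begin{proof}
We may regard each agent as tossing, with probability $2\delta$, a fair coin between two distinct demands. Suppose $J$ agents do so. By Erd\H{o}s's Littlewood--Offord inequality \cite{Erdos}, the conditional atoms of the sum are at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Since $J$ is binomial, $\E[(J+1)^{-1}]\le(2\delta(N+1))^{-1}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Typical Non-linear Filters at High Frequencies}\label{s:typical}

\begin{definition}[Prevalence, \cite{HSY}]
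A Borel subset of a complete metric vector space is \emph{shy} if some compactly supported probability measure gives measure zero to all its translates. A property holds for \emph{almost every} element if it holds outside a shy set.
\end{definition}

Countable unions of shy sets are shy, and shy sets have empty interior \cite{HSY}. In finite dimensions, shy sets are the Lebesgue null sets.

Let $Y\subset\bY$ be finite, let $c=(c_w)_{w\in Y^n}$ be non-negative, and let $\chi:\R^d\to[0,1]$ be smooth and supported in $\operatorname{int}X$. On $L^2(\R^d)$, define
\[
U_cu=\chi\sum_{w\in Y^n}c_w\,u\circ F_w .
\]
Let $\Delta_{R,R'}$ be the orthogonal projection onto the frequencies $R\le|\xi|<R'$. The trivial bound on $U_c$ involves $\|c\|_1$. At high frequencies, $\|c\|_2$ suffices.

\begin{proposition}\label{prop:key}
Almost every filter has the following property. If it is $L$-admissible and $\Gamma=2L^{13d}$, then for all $Y,n,c,\chi$ as above and all $\Lambda>1$,
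\begin{equation}\label{eq:key}
\limsup_{R\to\infty}\|U_c\Delta_{R,\Lambda R}\|\le\Gamma^n\|c\|_2 .
\end{equation}
\end{proposition}

Later sections use this only in the following form. Let $\mathbb H$ be the Sobolev space of order $d$ on $\R^d$. Its elements are continuous functions.

\begin{corollary}\label{cor:split}
If an $L$-admissible filter has the property in Proposition~\ref{prop:key}, then $U_c=A+K$, where:
\begin{itemize}
\item[(i)] $\|A\|_{L^2}\le4\Gamma^n\|c\|_2$ and $\|A\|_{\mathbb H}\le4(2L^n)^d\,\Gamma^n\|c\|_2$, for an equivalent norm on $\mathbb H$ that depends only on $L$ and $n$;
\item[(ii)] $K$ is compact on $L^2$ and maps $L^2$ into $\mathbb H$. Moreover, for some $C$, we have $|\langle Ku,v\rangle|\le C\|u\|_1\|v\|_1$ and $\|K^*v\|_2\le C\|v\|_1$.
\end{itemize}
\end{corollary}
\begin{proof}
Put $\Lambda=2L^n$, $\Delta_0=\Delta_{0,\Lambda}$, and $\Delta_i=\Delta_{\Lambda^i,\Lambda^{i+1}}$ for $i\ge1$. Give $\mathbb H$ the norm $(\sum_i\Lambda^{2di}\|\Delta_iu\|_2^2)^{1/2}$. Let $A$ be the sum of the blocks $\Delta_{i'}U_c\Delta_i$ with $i\ge i_0$ and $|i-i'|\le1$. These lie on three diagonals, so \eqref{eq:key} gives (i) for large $i_0$.

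In Fourier variables, the kernel of $U_c$ is a constant multiple of
\[
\sum_wc_w\int\chi(x)\,e^{\ii(\xi\cdot F_w(x)-\xi'\cdot x)}\,dx .
\]
On blocks with $|i-i'|\ge2$, one of $|\xi|,|\xi'|$ exceeds $2L^n$ times the other. The gradient of the phase is then at least a constant times $|\xi|+|\xi'|$. Integration by parts shows that the Fourier kernel of $K=U_c-A$ is $O((1+|\xi|+|\xi'|)^{-b})$ for every $b$. This implies (ii).
\end{proof}

The rest of this section proves Proposition~\ref{prop:key}.

\subsection{A random perturbation}

Both sides of \eqref{eq:key} are continuous in $c$, the left side is monotone in $\chi$, and $\Gamma$ is continuous in $L$. Countably many choices of the data therefore suffice. Fix $Y,n,c,\chi$ and rationals $1<L'<L_0<L$. The set of $L'$-admissible filters that violate \eqref{eq:key}, with $\Gamma=2L^{13d}$, is Borel, because the norms involved are lower semicontinuous in $f$. We must show that it is shy.

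Let $\psi:\R^{n_f}\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^{n_f}$, and supported in $(-1,1)^{n_f}$. The \emph{bumps of level $j$} are those functions $\psi(2^jz-g)$, $g\in\mathbb Z^{n_f}$, that do not vanish identically on $Z$. Put
\[
\eta_j=j^{-j},\qquad r_j=2\sqrt{n_f}\,2^{-j}.
\]
Each $z\in Z$ has a bump of level $j$ that equals $1$ at $z$ and vanishes at distance $r_j$ or more from $z$. With $\ell_{y'}$ the Lagrange basis polynomials of $Y$, define
\[
V(z,y)=\sum_{j\ge1}\eta_j\sum_{g}\sum_{y'\in Y}t_{j,g,y'}\,\psi(2^jz-g)\,\ell_{y'}(y).
\]
The coordinates of the coefficients $t_{j,g,y'}\in\R^{n_f+p}$ are independent, with a common smooth density supported in $(-1,1)$. The series converges in $C^\infty$, and its law has compact support.

Fix any filter $f_0$ and let $f=f_0+V$. If $f$ is $L'$-admissible, then for some $j_0$ all filters that share its coefficients of level below $j_0$ are $L_0$-admissible. We condition on those coefficients. Thus we may assume that only the levels $j\ge j_0$ are random and that all realizations are $L_0$-admissible. It remains to prove \eqref{eq:key} almost surely. Constants in this section may depend on all the fixed data.

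\subsection{Approximate orbits contain no small bicycles}

Graphs are finite and directed, with loops and multiple edges allowed, and their edges are labelled by $Y$. Degrees, connectivity, cycles, and walks ignore directions unless stated otherwise. The \emph{rank} of a graph is the number of edges, minus the number of vertices, plus the number of components. A graph is \emph{folded} if no two edges with the same label have the same source or the same target. A \emph{bicycle} is a connected graph of rank $2$ with all degrees at least $2$. Every connected graph of rank at least $2$ contains one. A \emph{placement with error $\varepsilon$} assigns points $z_u\in Z$ to the vertices so that $|W_y(z_u)-z_v|\le\varepsilon$ for each edge from $u$ to $v$ with label $y$.

\begin{lemma}\label{lem:bicycle}
Almost surely, for all large $M$, no folded bicycle with at most $M$ edges has a placement with error $\exp(-\exp(\log^4M))$.
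\end{lemma}
\begin{proof}
\textbf{Step 1: separated placements.} Let $M\le j\le e^{\sqrt M}$ and $\varepsilon=2^{-jM^2}$. Consider the event that some folded bicycle with $e\le M$ edges has a placement with error $\varepsilon$ whose points are pairwise more than $2r_j$ apart. Move the $e-1$ points to a fixed $\varepsilon$-net of $Z$ of size $O(\varepsilon^{-n_f})$. The error becomes at most $(L+2)\varepsilon$, and the points remain $r_j$ apart.

Fix the graph and the net points. Distinct edges have distinct sources or distinct labels. Hence each edge has a coefficient of level $j$ that enters its own constraint with factor $\eta_j$, and enters no other constraint. Given the remaining coefficients, all the constraints hold with probability at most $(C\varepsilon/\eta_j)^{n_fe}$. Summing over graphs and net points bounds the probability of the event by
\[
(CM^2)^M\,\varepsilon^{n_f}\,\eta_j^{-n_fM}\le2^{-jM^2/2}
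\]
for large $M$. By the Borel--Cantelli lemma, almost surely none of these events occurs once $M$ is large.

\textbf{Step 2: a reduction move.} Let $G$ be a folded bicycle with at most $M$ edges. Suppose it has a placement with error $\tau$ in which two distinct vertices are within $\tau$. Merge them, keeping one of the two positions. Then \emph{fold}: while two edges with the same label share a source or a target, identify these edges and merge their other ends.

Merging vertices at distance $a$ adds at most $(L+1)a$ to the error. The vertices merged in a fold are within $2L$ times the current error. So the resulting folded graph $G^\circ$ has a placement with error $(5L^2)^{M+1}\tau$.

Since $G$ is folded, the map $G\to G^\circ$ is locally injective. It is therefore injective on fundamental groups, and $G^\circ$ has rank at least $2$ and all degrees at least $2$. The first merge raises the rank by one, and folds do not raise it. If $G^\circ$ has rank $2$, put $G'=G^\circ$. If it has rank $3$, it consists of at most six arcs between vertices of degree at least $3$. Deleting the longest arc leaves a component of rank at least $2$, and we let $G'$ be a bicycle in that component. In both cases $G'$ has fewer edges than $G$. In the second case it has at most $5/6$ as many.

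\textbf{Step 3: any chain of moves has length $O(\log^2M)$.} Divide a chain $G_0,G_1,\dots$ into $O(\log M)$ runs, in each of which the number of edges falls by a factor less than $6/5$. Within a run all moves are of the first kind. Thus each $G_i\to G_{i+1}$ is onto and locally injective, but not injective on vertices.

Some edge of the last graph of the run has exactly one preimage in the first graph, and hence in every $G_i$ of the run. Delete this edge from each $G_i$. What remains has one or two components, each with exactly one cycle. The number of components cannot increase, so it changes at most once.

Consider a move in which it does not change. Distinct components then map to distinct components, and each cycle covers a cycle with some degree. A locally injective map of connected graphs that is onto on fundamental groups is injective, by uniqueness of path lifting. So one of the degrees is at least $2$, and the product of the cycle lengths is at least halved. This product lies in $[1,M^2]$, so each run has $O(\log M)$ moves.

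\textbf{Step 4: conclusion.} Let $D=O(\log^2M)$ exceed the length of every chain, and put $j_i=M^{3i+1}$ for $0\le i\le D$. For large $M$ we have $j_D\le e^{\sqrt M}$ and $j_DM^2\le\exp(\log^4M)$. Suppose a folded bicycle with at most $M$ edges has a placement with error $2^{-j_iM^2}$, where $i\ge1$. By Step 1, two of its vertices are within $2r_{j_i}$. A move then gives a bicycle with error
\[
(5L^2)^{M+1}\,2r_{j_i}\le2^{-j_{i-1}M^2}.
\]
Starting from $i=D$, we would obtain a chain of $D$ moves, a contradiction.
\end{proof}

\subsection{Counting words without an isolated step}

Let $T=4kn$ and $j=\lceil\sqrt T\rceil$, with $k\to\infty$. A sequence of \emph{blocks} $\mathbf w=(w_1,\dots,w_{4k})$ in $Y^n$ has weight $c_{\mathbf w}=\prod_bc_{w_b}$. It defines the partial map
\[
F_{\mathbf w}=F_{w_{4k}}\circ F_{w_{4k-1}}^{-1}\circ\dots\circ F_{w_2}\circ F_{w_1}^{-1},
\]
which consists of $T$ steps of the form $F_y^{\pm1}$. Read the steps in order, cancelling a step against the last uncancelled one whenever the two are mutually inverse. This gives the \emph{reduced word}.

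If $F_{\mathbf w}(x)$ is defined, the reduced word traces a path $z_0,\dots,z_\ell$ of filter states. The \emph{base point} of a step is the point at which $W_y$ is evaluated: the initial point of a forward step, or the final point of a backward step. A step of the reduced word is \emph{isolated} if no other step of the reduced word has the same letter and a base point at distance less than $r_j$ from its own.

\begin{lemma}\label{lem:count}
Almost surely, the following holds for all large $k$, uniformly in $x\in X$ and under every replacement of the coefficients of level $j$. The sequences $\mathbf w$ for which $F_{\mathbf w}(x)$ is defined and no step is isolated have total weight at most $2^Te^{o(T)}\|c\|_2^{4k}$.
\end{lemma}
\begin{proof}
We attach to each such $\mathbf w$ a partition of its $T$ steps into classes on which the letter is constant. We then count the partitions and bound the weight belonging to each.

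\textbf{Step 1: a graph.} Let $\tau_i=(8LT)^{-i}$. Partition $\{0,\dots,\ell\}$ into the components of the relation $|z_a-z_b|\le\tau_i$, and let $n_i(a)$ be the size of the component of $a$. The sum $\sum_a\log n_i(a)$ is non-negative, non-increasing in $i$, and $O(T\log T)$. Hence there is an $i\in[T^{1/4},2T^{1/4}]$ such that all but $T^{4/5}$ indices satisfy $n_{i+1}(a)>n_i(a)/2$. Call these indices \emph{regular}, and put $\tau=\tau_i$.

Two regular indices in the same $\tau_i$-component lie in the same $\tau_{i+1}$-component, so their points are within $\tau/(8L)$. Otherwise their points are more than $\tau$ apart. For large $T$, both $r_j$ and $\eta_j$ are $o(\tau)$.

Call a step regular if both its ends are regular. Each regular step gives an edge, labelled by its letter, from the $\tau$-component of its base point to that of its other end. Identify edges with the same source, label, and target, and let $G$ be the graph they form. The gap between $\tau/(8L)$ and $\tau$ shows that $G$ is folded.

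Replacing the coefficients of level $j$ changes $W_y$ by $O(\eta_j)$. So choosing one regular point for each vertex gives a placement with error $\tau\le\exp(-T^{1/4})$ for the original filter. By Lemma~\ref{lem:bicycle}, $G$ contains no bicycle with at most $M=\lceil\log^4T\rceil$ edges. The regular steps form at most $T^{4/5}+1$ walks in $G$. These walks are non-backtracking, because the word is reduced.

\textbf{Step 2: $G$ is sparse.} In a connected graph of rank at most $1$, two vertices are joined by at most two non-backtracking walks of a given length. Indeed, if the rank is $1$, the universal cover is a line with finite trees attached, and at most two lifts of one vertex lie at a given distance from a lift of the other. Applying this to the union of three walks, we obtain:
\begin{itemize}
\item[$(*)$] Two vertices of $G$ are joined by at most two non-backtracking walks of any given length up to $M/3$.
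\end{itemize}

Let $b=\lceil\log^2T\rceil$, and write $e$ and $v$ for numbers of edges and vertices. We claim that $e(G)\le(1+1/b)v(G)$. Otherwise, take a minimal subgraph with $e>(1+1/b)v$. It has no vertex of degree at most $1$, no component that is a cycle, and no path of $b$ vertices of degree $2$, since deleting any of these preserves the inequality. So at least $2^l$ non-backtracking walks of length $bl$ leave each of its vertices. Take $l=O(\log T)$ with $2^l>2(T+1)$. Three of these walks have the same endpoint, contradicting $(*)$. This proves the claim. In particular, $G$ has rank $O(T/\log^2T)$.

\textbf{Step 3: the number of partitions.} The classes are the cancelled pairs, the sets of regular steps along a common edge of $G$, and the remaining steps as singletons. The cancelled pairs are determined by the positions of their later members, which gives at most $2^T$ choices.

To describe the other classes, number the vertices and edges of $G$ in order of first appearance. Call a regular step \emph{fresh} if it leads to a new vertex, \emph{closing} if it follows a new edge to an old vertex, and \emph{old} otherwise. The number of closing steps is at most $e(G)-v(G)$ plus the number of walks, which is $O(T/\log^2T)$.

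Within a walk, an old step cannot follow a fresh one, since it would backtrack. Hence every maximal run of old steps begins a walk or follows a closing step. Cut these runs into pieces of length at most $M/3$, using $O(T/\log^2T)$ pieces in all. Record:
\begin{itemize}
\item the position, length, and first vertex of each walk;
\item the position and final vertex of each closing step;
\item the position, length, and final vertex of each piece, and one bit that identifies the piece by $(*)$.
\end{itemize}
All other regular steps are fresh, so these data determine the classes. They can be chosen in $T^{O(T/\log^2T)}=e^{o(T)}$ ways. There are thus at most $2^Te^{o(T)}$ partitions.

\textbf{Step 4: only $o(T)$ classes lie within a single block.} Call such classes \emph{local}. Cancelled pairs are not local, since the steps of a block all have the same direction. There are $o(T)$ irregular steps.

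Consider a regular step that is alone in its class. It is not isolated, so some other step has the same letter and a base point within $r_j$ of its own. That step is irregular, because $G$ is folded. For the same reason, two such regular steps cannot share this irregular partner. So there are $o(T)$ singletons.

Finally, consider local classes with at least two steps. The steps of a block that survive reduction are consecutive. Blocks containing an irregular step account for $o(T)$ classes, since $n$ is fixed. In any other block, a repeated edge lies on a directed closed walk of length less than $n$, and hence on a cycle of length less than $n$. Such cycles are pairwise disjoint, since $G$ has no small bicycle. Their number is at most the rank of $G$, so together they have $o(T)$ edges.

\textbf{Step 5: the weight of one partition.} Fix the letters of the local classes, in $|Y|^{o(T)}$ ways. Each factor of $c_{\mathbf w}$ becomes a function of the letters of the non-local classes that meet its block, with $\ell^2$ norm at most $\|c\|_2$. Every variable occurs in at least two factors. For two or more non-negative functions of one variable, $\sum_y\prod_ig_i(y)\le\prod_i\|g_i\|_2$. Summing out the variables one at a time therefore bounds the weight by $\|c\|_2^{4k}$.
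\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Keep $T$ and $j$ as above. Put $B=L^T$, $\Delta=\Delta_{B^{11},B^{12}}$, and $\mathcal G=U_c^*U_c$. Let $\Sigma_T$ be the squared Hilbert--Schmidt norm of $\mathcal G^k\Delta$. For a unit vector $u$, Jensen's inequality gives $\langle\mathcal Gu,u\rangle^{2k}\le\|\mathcal G^ku\|_2^2$. Hence
\begin{equation}\label{eq:trace}
\|U_c\Delta\|^{4k}\le\Sigma_T=C\int_{B^{11}\le|\xi|<B^{12}}\int_X\ \sum_{\mathbf w}c_{\mathbf w}\,a_{\mathbf w}(x)\,e^{\ii\xi\cdot(F_{\mathbf w}(x)-x)}\,dx\,d\xi .
\end{equation}
The equality comes from expanding $\|\mathcal G^ke_\xi\|_2^2=\langle\mathcal G^{2k}e_\xi,e_\xi\rangle$, where $e_\xi(x)=e^{\ii\xi\cdot x}$ on $X$. The amplitude $a_{\mathbf w}$ is the product of the reciprocal Jacobians $|\det DF_y|^{-1}$ at the $T/2$ backward steps, and of the values of $\chi^2$ at the ends of the backward blocks. It is zero where $F_{\mathbf w}$ is undefined.

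Let $t\in\R^D$ list the coefficients of level $j$, so that $D=e^{o(T)}\le B$. Let $\E_j$ denote integration over $t$ alone. Fix $x,\xi,\mathbf w$, and regard
\[
a=a_{\mathbf w}(x),\qquad\varphi=\xi\cdot F_{\mathbf w}(x)/|\xi|
\]
as functions of $t$. Because $\chi$ is supported in $\operatorname{int}X$, the function $a$ is smooth, and $\varphi$ is smooth near the support of $a$.

Each step has an $x$-derivative of norm at most $L_0<L$. Its partial derivatives in $(x,t)$ of any fixed order are bounded uniformly in $j$. By the chain rule and induction on $|\alpha|$, the point reached after $i$ steps has $t$-derivative $\partial^\alpha$ of size at most $C_\alpha L^{|\alpha|i}$. Thus, on the support of $a$,
\begin{equation}\label{eq:derivatives}
|a|\le B^{d/2},\qquad|\partial^\alpha a|\le C_\alpha B^{d+|\alpha|},\qquad|\partial^\alpha\varphi|\le C_\alpha B^{|\alpha|}.
\end{equation}

The function $\varphi$ depends only on the reduced word. Suppose that this word has an isolated step at $t$. Take the coefficient of level $j$, for the letter of that step, whose bump equals $1$ at its base point. To first order, this coefficient affects no other step. Since the controller is fully actuated, the derivative of $F_y$ with respect to it is onto, with least singular value at least $\eta_j/C$. Therefore, for large $T$,
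\begin{equation}\label{eq:gradient}
|\nabla\varphi|\ge C^{-1}\eta_jL_0^{-T}\ge2/B .
\end{equation}

Let $\zeta=\zeta_0(B^2|\nabla\varphi|^2)$, where $\zeta_0$ is smooth with values in $[0,1]$, vanishes on $[0,1]$, and equals $1$ on $[4,\infty)$. By \eqref{eq:gradient}, $a(1-\zeta)$ vanishes whenever there is an isolated step. Lemma~\ref{lem:count} gives, for every $t$,
\begin{equation}\label{eq:bad}
\sum_{\mathbf w}c_{\mathbf w}\,a\,(1-\zeta)\le B^{d/2}\,2^Te^{o(T)}\|c\|_2^{4k}.
\end{equation}

For the remaining part we integrate by parts in $t$. Say that $u$ has \emph{size} $S$ if $|\partial^\alpha u|\le C_\alpha SB^{6|\alpha|}$ on the support of $a\zeta$, for all $\alpha$. On that support, $|\nabla\varphi|^2\ge B^{-2}$, and $\partial^\alpha|\nabla\varphi|^2=O(B^{3+|\alpha|})$ by \eqref{eq:derivatives}. Hence $\zeta$ has size $1$, $a$ has size $B^d$, and $v_l=\partial_l\varphi/|\nabla\varphi|^2$ has size $B^3$.

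The operator $(\ii|\xi|)^{-1}\sum_lv_l\partial_l$ fixes $e^{\ii|\xi|\varphi}$. Each integration by parts with it costs a factor $O(DB^9/|\xi|)=O(B^{-1})$. Partial derivatives of the density of $t$ of any fixed order have $L^1$ norms bounded independently of $D$. So for every $b$,
\begin{equation}\label{eq:good}
\big|\E_j\big[a\,\zeta\,e^{\ii|\xi|\varphi}\big]\big|\le C_bB^{d-b}.
\end{equation}

We have $\sum_{\mathbf w}c_{\mathbf w}\le|Y|^{T/2}\|c\|_2^{4k}$, and the frequency band has volume $O(B^{12d})$. Choose $b$ with $L^b\ge|Y|$. Then \eqref{eq:trace}, \eqref{eq:bad}, and \eqref{eq:good} show that, almost surely, for all large $k$,
\[
\E_j\Sigma_T\le\beta_T:=\Gamma^T\|c\|_2^{4k}.
\]
By the conditional Markov inequality, the event $\{\E_j\Sigma_T\le\beta_T,\ \Sigma_T>T^2\beta_T\}$ has probability at most $T^{-2}$. Almost surely, therefore,
\[
\|U_c\Delta\|\le T^{1/(2k)}\,\Gamma^n\|c\|_2\qquad\text{for all large }k.
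\]
For fixed $\Lambda$ and large $R$, the interval $[R,\Lambda R)$ lies in one of the bands $[L^{44nk},L^{48nk})$. This proves \eqref{eq:key}. \qed

\section{Main Result}

The exceptional set of filters in the two theorems below is that of Proposition~\ref{prop:key}. It does not depend on the ensemble, the responses, or the output map $\mathcal H_c$.

\begin{thm}\label{thm:main}
Consider the closed loop of Section~\ref{s:model}. For almost every filter, the following holds for all ensembles at once. Assume that:
\begin{itemize}
\item[(i)] the filter is $L$-admissible;
\item[(ii)] the functions $q_m$ are Borel and bounded below by some $\delta_0>0$;
\item[(iii)] $\rho<1/(4L^{31d})$, as holds in the setting of Lemma~\ref{lem:atoms} when $N\ge8L^{62d}/\delta$;
\item[(iv)] there are a mode $m_*$ and a state $\omega_*$ with $\Phi_{m_*}^k(\omega)\to\omega_*$ for all $\omega$.
\end{itemize}
Then:
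\begin{itemize}
\item[(a)] The loop has at most one invariant probability measure, and any such measure is absolutely continuous.
\item[(b)] Suppose also that each $q_m$ is continuous at almost every state. Then an invariant probability measure $\mu$ exists, has a square-integrable density, and is attractive. For every initial state and every continuous $u$, almost surely,
\begin{equation}\label{eq:lln}
\frac1n\sum_{k<n}u(\omega(k),m(k))\longrightarrow\int\sum_mq_m(\omega)\,u(\omega,m)\,\mu(d\omega),
\end{equation}
where $m(k)$ is the mode selected at time $k$. In particular, each agent's average demand has a limit that does not depend on the initial state.
\end{itemize}
\end{thm}

We first consider the filter and controller with an arbitrary input. A \emph{stationary trajectory} is a stationary process $(x(k),y(k))_{k\ge0}$ in $X\times Y$, for some finite $Y\subset\bY$, with $x(k+1)=F_{y(k)}(x(k))$. Write $y^n=(y(0),\dots,y(n-1))$, and let $h=\lim_nH(y^n)/n$ be the entropy rate of the input.

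\begin{thm}\label{thm:entropy}
For almost every filter, the following holds. If the filter is $L$-admissible, then every stationary trajectory for which $x(0)$ has a singular law satisfies
\[
h\le\log(4L^{29d}).
\]
If the input of a stationary trajectory is ergodic and $h>\log(4L^{29d})$, then the law of $x(0)$ is absolutely continuous.
\end{thm}

The proof needs a bound on how much the state can reveal about future inputs. The conditional entropies $H(y(k)\mid x(0),y^k)$ are non-increasing in $k$. Let $h_*$ be their limit, so that $H(y^n\mid x(0))\ge nh_*$.

\begin{lemma}\label{lem:information}
For an $L$-admissible filter, every stationary trajectory satisfies $h\le h_*+d\log L$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$, and choose $k$ with $H(y(k)\mid x(0),y^k)<h_*+\varepsilon$. Mix this conditional law with a small multiple of the uniform law, and approximate it in measure by continuous laws with a common positive lower bound. We obtain probabilities $\hat p(y\mid x,v)>0$, continuous in $x$, with
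\[
\E\big[-\log\hat p(y(k)\mid x(0),y^k)\big]<h_*+2\varepsilon .
\]
Choose $r$ so that $\log\hat p$ changes by at most $\varepsilon$ when $x$ moves by at most $r$. Let $\hat x$ be a point nearest to $x(0)$ in an $rL^{-n}$-net of $X$ of size $O(L^{dn})$. Under the actual inputs, the orbit of $\hat x$ stays within $r$ of that of $x(0)$ for $n$ steps. Using $\hat p$ along the orbit of $\hat x$ as a predictor gives $H(y(i)\mid\hat x,y^i)\le h_*+3\varepsilon$ for $k\le i<n$. Hence
\[
H(y^n)\le H(\hat x)+H(y^n\mid\hat x)\le dn\log L+n(h_*+3\varepsilon)+O(1).\qedhere
\]
\end{proof}

From now on, $\chi$ equals $1$ on a neighbourhood of $X_0$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Suppose that the law of $x(0)$ is singular. It is carried by $X_0$. Fix $n$, write $w=y^n$, and put $c_v=\Prob(w=v)^{1/2}$, so that $\|c\|_2=1$. For small $r$, let $\tilde x$ be $x(0)$ plus an independent vector uniform in the ball of radius $r$, and let $\tilde x'=F_w(\tilde x)$. Denote the densities of $\tilde x$ and $\tilde x'$ by $g$ and $g'$. Let $p(v\mid x)$ be the conditional law of $w$ given $\tilde x=x$. Then
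\[
\langle U_c\sqrt{g'},\sqrt g\rangle\ \ge\ \E\left[\frac{c_w}{p(w\mid\tilde x)}\sqrt{\frac{g'(\tilde x')}{g(\tilde x)}}\right].
\]
Writing $\Ent$ for differential entropy, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
2\log\langle U_c\sqrt{g'},\sqrt g\rangle\ \ge\ 2H(w\mid\tilde x)-H(w)+\Ent(\tilde x)-\Ent(\tilde x').
\end{equation}

We first bound the right side from below. We have $H(w\mid\tilde x)\ge H(w\mid x(0))\ge nh_*$. Let $[x]$ denote the cell of a grid of mesh $r$ that contains $x$. Since $|\tilde x'-x(n)|\le L^nr$,
\[
\Ent(\tilde x')\le H([\tilde x'])+d\log r\le H([x(n)])+dn\log L+d\log r+C.
\]
Since $\tilde x$ determines $[x(0)]$ up to boundedly many choices,
\[
\Ent(\tilde x)\ge\Ent(\tilde x\mid x(0))+I(\tilde x;[x(0)])\ge d\log r+H([x(0)])-C.
\]
Here $I$ is mutual information and $C$ depends only on $d$. By stationarity, $H([x(n)])=H([x(0)])$. So the right side of \eqref{eq:jensen} is at least $2nh_*-H(w)-dn\log L-2C$.

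For the left side, Corollary~\ref{cor:split} gives
\[
\langle U_c\sqrt{g'},\sqrt g\rangle\le4\Gamma^n+C'\|\sqrt g\|_1\|\sqrt{g'}\|_1,
\]
with $C'$ independent of $r$, and $\|\sqrt{g'}\|_1\le|X|^{1/2}$. Moreover, $\|\sqrt g\|_1\to0$ as $r\to0$. To see this, take a compact null set that contains $x(0)$ with probability at least $1-\varepsilon$. If $E_r$ is its $r$-neighbourhood, then $\|\sqrt g\|_1\le|E_r|^{1/2}+(\varepsilon|X|)^{1/2}$.

Letting $r\to0$ and then $n\to\infty$, we obtain $2h_*-h\le2\log\Gamma+d\log L$. By Lemma~\ref{lem:information},
\[
h\le2\log\Gamma+3d\log L=\log(4L^{29d}).
\]

Now consider any stationary trajectory. Take a Borel null set carrying the singular part of the law of $x(0)$, and close it under images and preimages by the $F_y$, $y\in Y$. The result $E$ is still null, and the event $\{x(k)\in E\}$ does not depend on $k$. Conditioning on this event and on its complement writes the trajectory as a mixture of two stationary trajectories, one with a singular state and one with an absolutely continuous state. If the input is ergodic, this conditioning does not change its law. So the singular component is absent when $h>\log(4L^{29d})$.
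\end{proof}

We turn to Theorem~\ref{thm:main}, and assume its hypotheses for the rest of the section. Fix $x^\circ\in X$. Let $\bP_0$ be the transition operator with the frozen probabilities $q_m(s,x^\circ)$. Then $\bP\ge\delta_0\bP_0$, so every integrable signed density $g$ satisfies
\begin{equation}\label{eq:minor}
\|g\bP^l\|_1\le(1-\delta_0^l)\|g\|_1+\delta_0^l\|g\bP_0^l\|_1 .
\end{equation}
The next lemma is the only place where the attracting mode is used.

\begin{lemma}\label{lem:frozen}
There are $\varepsilon_l\to0$ such that $\|g\bP_0^l\|_1\le\varepsilon_l\|g\|_2$ for all $g\in L^2(\bS\times X_0)$ with $\int g=0$.
\end{lemma}
\begin{proof}
The operator $Q=\chi\bP_0^n$ on $L^2(\bS\times\R^d)$ is an $|\bS|\times|\bS|$ matrix of operators $U_c$ with $\|c\|_2^2\le\rho^n$. By (iii), $\Gamma L^d\sqrt\rho<1$. So for large $n$, Corollary~\ref{cor:split} gives $Q=A+K$, where $A$ has norm at most $1/2$ on both $L^2$ and $\mathbb H$, and $K$ is compact and maps $L^2$ into $\mathbb H$. The spectrum of $Q$ in $|\lambda|>1/2$ thus consists of isolated eigenvalues of finite multiplicity. If $|\lambda|\ge1$ and $(\lambda-Q)u\in\mathbb H$, then
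\[
u=(\lambda-A)^{-1}\big(Ku+(\lambda-Q)u\big)
\]
lies in $\mathbb H$ and is continuous.

Let $Qu=\lambda u$ with $|\lambda|\ge1$ and $u\ne0$. The function $u$ is determined by its values on $\bS\times X_0$, where $Q=\bP_0^n$. Let $\omega$ maximize $|u|$ on that set. Since all modes have positive probability, $|\lambda|=1$ and $u(\Phi_{m_*}^{nk}(\omega))=\lambda^ku(\omega)$ for all $k$. By (iv) the left side converges, so $\lambda=1$. The same argument shows that the real and imaginary parts of $u$ attain both their maximum and their minimum over $\bS\times X_0$ at $\omega_*$. Hence $u$ is a multiple of $\chi$.

A solution of $Qu=u+\chi$ would be continuous and would satisfy $\bP_0^{nk}u=u+k$ on $\bS\times X_0$, which is impossible. So the eigenvalue $1$ is algebraically simple, and $Q^k$ converges in norm to a projection onto $\chi$. Therefore $\bP_0^{nk}u$ is within $o(1)\|u\|_\infty$ of a constant in $L^2(\bS\times X_0)$. The claim follows by duality for $l=nk$, and then for all $l$ because $\bP_0$ does not increase $L^1$ norms of densities.
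\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mu$ be invariant, and let $E$ be the null set constructed in the proof of Theorem~\ref{thm:entropy}. The restriction of $\mu$ to $\bS\times E$ is invariant. If it is non-zero, it yields a stationary trajectory with a singular state. Each input word of length $n$ has probability at most $\rho^n$, so $h\ge\log(1/\rho)>\log(4L^{29d})$. This contradicts Theorem~\ref{thm:entropy}. Hence $\mu$ is absolutely continuous. This argument used neither the lower bound in (ii) nor (iv).

Let $g$ be the difference of two invariant densities. It is supported in $\bS\times X_0$. By Lemma~\ref{lem:frozen} and approximation in $L^1$, $\|g\bP_0^l\|_1\to0$. Since $g\bP^l=g$, inequality \eqref{eq:minor} gives $\|g\|_1\le\|g\bP_0^l\|_1$. Thus $g=0$.
\end{proof}

For part (b), we dominate the law of the inputs by weights that do not depend on the initial state. Let $Y$ be the set of values $y_m(s)$, and for $w\in Y^n$ put
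\[
c_w=\sup_\omega\Prob_\omega(y^n=w),\qquad\Theta_n=\sum_{w\in Y^n}c_w^2 .
\]

\begin{lemma}\label{lem:envelope}
If each $q_m$ is continuous at almost every state, then $\limsup_n\Theta_n^{1/n}\le L^d\rho$.
\end{lemma}
\begin{proof}
Fix $l$. For $v\in Y^l$, let $b(v,x)$ be the upper semicontinuous envelope in $x$ of $\max_s\Prob_{(s,x)}(y^l=v)$. Then $b\le\rho^l$. Preimages of null sets under the $F_w$ are null, so each $\Prob_{(s,\cdot)}(y^l=v)$ is continuous almost everywhere. Hence
\begin{equation}\label{eq:sum}
\sum_{v\in Y^l}b(v,x)\le|\bS|\qquad\text{for almost every }x.
\end{equation}

We follow Misiurewicz's proof of the variational principle \cite{Misiurewicz}. For each $w$ with $c_w>0$, choose an initial state from which $w$ has probability at least $c_w/2$. Let $x(i)$ be the orbit driven by $w$ from that state. Apply the Markov property to blocks of length $l$, and average over the $l$ possible offsets. This gives
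\[
\log(c_w/2)\le\frac1l\sum_{i=0}^{n-l}\log b\big((w_i,\dots,w_{i+l-1}),x(i)\big).
\]
Now draw $w$ with probability $c_w^2/\Theta_n$, so that $\log\Theta_n=H(w)+2\E\log c_w$. Continue the input arbitrarily after time $n$, and shift the resulting trajectory by a time uniform in $\{0,\dots,n-l\}$. Along a subsequence that realizes the upper limit, these processes converge in law to a stationary trajectory.

By subadditivity and concavity of entropy, $\limsup H(w)/n\le H(y^a)/a$ along this subsequence for every $a$, where $y^a$ refers to the limit. Since $b$ is upper semicontinuous,
\begin{equation}\label{eq:pressure}
\limsup_n\frac1n\log\Theta_n\le h+\frac2l\,\E\log b(y^l,x(0)).
\end{equation}

The right side is affine in the law of the trajectory, so we can treat its singular and absolutely continuous components separately. For the singular component, Theorem~\ref{thm:entropy} and (iii) bound it by $\log(4L^{29d})+2\log\rho\le\log\rho$. For the absolutely continuous component, \eqref{eq:sum} and Jensen's inequality give
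\[
lh_*+\E\log b\le H(y^l\mid x(0))+\E\log b\le\log|\bS| .
\]
With Lemma~\ref{lem:information} and $b\le\rho^l$, this bounds the right side of \eqref{eq:pressure} by $\log(L^d\rho)+l^{-1}\log|\bS|$. Let $l\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By (iii), $\Gamma L^{2d}(L^d\rho)^{1/2}<1$. So by Lemma~\ref{lem:envelope} we can fix $n$ with
\begin{equation}\label{eq:small}
L^{dn}(3L^n)^d\cdot4\Gamma^n\|c\|_2\le\tfrac12 .
\end{equation}

\textbf{Step 1: limit laws have bounded $L^2$ densities.} Take any initial law $\lambda$ and any times $k_i\to\infty$. After passing to a subsequence, $\lambda\bP^{k_i+k}$ converges weakly, for each $k\in\mathbb Z$, to a law $\nu_k$ on $\bS\times X_0$. The marginals $\bar\nu_k$ on $X_0$ satisfy
\[
\bar\nu_{k+n}\le\sum_wc_w\,(F_w)_*\bar\nu_k,
\]
because this inequality holds before the limit and the $F_w$ are continuous. Writing $\mathsf B(x,r)$ for a closed ball, put
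\[
g_k(x)=r^{-d}\,\bar\nu_k(\mathsf B(x,r)),\qquad\hat g_k(x)=r^{-d}\,\bar\nu_k(\mathsf B(x,L^nr)).
\]
Let $r$ be small. If $\mathsf B(x,r)$ meets $F_w(X_0)$, then $x=F_w(x')$ for some $x'$ with $\chi(x')=1$, and $F_w^{-1}\mathsf B(x,r)\subset\mathsf B(x',L^nr)$. As $|\det DF_w|\le L^{dn}$, it follows that
\[
g_{k+n}\le L^{dn}\,U_c^*\hat g_k .
\]
A ball of radius $L^nr$ is covered by $(3L^n)^d$ balls of radius $r$, so $\|\hat g_k\|_2\le(3L^n)^d\|g_k\|_2$. Also, $\|\hat g_k\|_1$ does not depend on $k$ or $r$. Corollary~\ref{cor:split} and \eqref{eq:small} now give
\[
\|g_{k+n}\|_2\le\tfrac12\|g_k\|_2+C,
\]
with $C$ independent of $k$ and $r$. For fixed $r$, $\sup_k\|g_k\|_2$ is finite, and so it is at most $2C$. Letting $r\to0$ shows that the $\bar\nu_k$, and hence the $\nu_k$, have densities bounded in $L^2$.

\textbf{Step 2: all limit laws coincide.} For continuous $u$, the function $\bP u$ is bounded and continuous almost everywhere. Since $\nu_k$ is absolutely continuous, we may pass to the limit and obtain $\nu_k\bP=\nu_{k+1}$.

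Let $(\nu_k')$ be a second such sequence, from any initial law and any times. The $L^1$ distances $a_k$ between the densities of $\nu_k$ and $\nu_k'$ are non-increasing in $k$. Let $a$ be their limit as $k\to-\infty$. By \eqref{eq:minor}, Lemma~\ref{lem:frozen}, and Step 1,
\[
a_{k+l}\le(1-\delta_0^l)\,a_k+C\delta_0^l\varepsilon_l .
\]
Letting $k\to-\infty$ gives $a\le C\varepsilon_l$ for every $l$. So $a=0$, and $\nu_k=\nu_k'$ for all $k$. Thus $\lambda\bP^k$ has a single limit point $\mu$, which does not depend on $\lambda$. It is invariant and has an $L^2$ density.

\textbf{Step 3: time averages.} Fix the initial state. By the law of large numbers for bounded martingale differences, almost surely
\begin{equation}\label{eq:martingale}
\frac1n\sum_{k<n}u(\omega(k))\big(\mathbf 1[m(k)=m]-q_m(\omega(k))\big)\longrightarrow0\qquad(n\to\infty)
\end{equation}
for all $m$ and all continuous $u$. Here we first take a countable dense set of functions $u$.

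Write a weak limit point of the empirical measures of $(\omega(k),m(k))$ as $\nu(d\omega)\,q_m'(\omega)$. Because the $\Phi_m$ are continuous, $\nu$ is invariant for the loop with the Borel probabilities $q_m'$. By \eqref{eq:martingale}, these probabilities give each demand probability at most $\rho$, $\nu$-almost everywhere. The first paragraph of the proof of (a) therefore shows that $\nu$ is absolutely continuous. Each $q_m$ is then continuous $\nu$-almost everywhere, and \eqref{eq:martingale} gives $q_m'=q_m$, $\nu$-almost everywhere. So $\nu$ is invariant for $\bP$ and equals $\mu$. This proves \eqref{eq:lln}.
\end{proof}

\section{Illustrations and Discussion}\label{s:discussion}

Consider a fleet of $N$ hybrid vehicles, as in \cite{KMGS}. Vehicle $i$ runs its engine with probability $p_i(\pi)\in[\delta,1-\delta]$, and $y$ is the fraction of engines running. The controller is the lag $x_c\mapsto\alpha x_c+\beta(r-\hat y)$, with reference $r$, $0<\alpha<1$, and $\beta\ne0$. Suppose that the filter is a strict contraction when $y=0$, which is an open condition. Then the mode with all engines off satisfies (iv), however the filter behaves at other inputs.

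For almost every such $L$-admissible filter and all $N\ge8L^{62d}/\delta$, Theorem~\ref{thm:main}(a) applies to arbitrary Borel $p_i$ and $\mathcal H_c$. Part (b) applies in each of the following cases:
\begin{itemize}
\item the $p_i$ and $\mathcal H_c$ are continuous, with no condition on their moduli;
\item the $p_i$ are monotone, and $\mathcal H_c$ is continuous with null level sets;
\item the $p_i$ are arbitrary, and $\mathcal H_c$ is a relay or quantizer with a null switching set.
\end{itemize}

The exceptional set in part (a) cannot be removed, whatever the size of the ensemble. Take $n_c=0$, $Z=[-1,2]$, $W_y(z)=z/3+y$, and $\pi=z$. For a constant response $p$, the invariant measure $\mu_p$ is the law of $z=\sum_{i\ge0}3^{-i}y_i$, where the $Ny_i$ are independent binomial variables. Let $\mathsf e$ be the standard character of $\R/\mathbb Z$. Then
\[
\mathsf e(3^kNz)=\prod_{i\ge1}\mathsf e(3^{-i}Ny_{k+i}).
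\]
By the ergodic theorem, its averages over $k$ converge $\mu_p$-almost everywhere to
\[
a(p)=\prod_{i\ge1}\big(1-p+p\,\mathsf e(3^{-i})\big)^N .
\]
The product is non-zero, and the modulus of each factor decreases strictly with $p(1-p)$. So $a(1/3)\ne a(1/2)$. Let the common response be $1/3$ on the Borel set where the averages converge to $a(1/3)$, and $1/2$ elsewhere. Then both $\mu_{1/3}$ and $\mu_{1/2}$ are invariant. This loop meets the hypotheses of the main theorem of \cite{KMGS}, including both alternatives (iv-a) and (iv-b). That theorem therefore needs an additional assumption.

The exceptional set is needed in part (b) too, even for constant responses. Let $Z$ be the unit disc. Let $A_y$ be the conjugate of $\left(\begin{smallmatrix}1/2&b\\0&1/2\end{smallmatrix}\right)$ by the rotation through $180y$ degrees, and put
\[
W_y(z)=A_yz/\sqrt{1+|A_yz|^2}.
\]
Every mode attracts all of $Z$ to $0$. Let one agent demand $0$, $1/3$, or $2/3$ with equal probabilities, and let each other agent demand $0$ or $1/(100N)$ with equal probabilities.

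For large $b$ and a unit vector $v$, we always have $|A_yv|\ge1/(5b)$. Of three directions $60$ degrees apart, at most one makes an angle of less than $30$ degrees with a given line. So $|A_yv|\ge b/3$ with probability at least $2/3$. Define $\gamma$ by $b^\gamma=\sqrt2$. Then
\[
\E|A_yv|^{-\gamma}\le\tfrac13(5b)^\gamma+\tfrac23(b/3)^{-\gamma}\longrightarrow\tfrac{2\sqrt2}{3}<1\qquad(b\to\infty).
\]
Since $|W_y(z)|^{-\gamma}\le1+|A_yz|^{-\gamma}$, the moments $\E|z(k)|^{-\gamma}$ stay bounded when $z(0)\ne0$ and $b$ is large. Averaging the laws over time gives an invariant measure that does not charge $0$, in addition to the point mass at $0$.

Part (b) also needs some hypothesis beyond measurability. In the fleet example, let the common response be $1/3$ on the countable forward orbit of one state, and $1/2$ elsewhere. The average demand is then $1/3$ from that state, and $1/2$ from all but countably many others.

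Finally, the threshold in Theorem~\ref{thm:entropy} must grow at least like $d\log L$. If $n_c=0$ and the $W_y$ are $C^1$-close to similarities of ratio $1/L$, their Jacobians are at most $2L^{-d}$. Any input with fewer than $L^d/2$ values then keeps the stationary state in a null set.

\section{Conclusions}

In the setting of Section~\ref{s:model}, for almost every admissible filter, the randomness of a large ensemble takes the place of both contraction and regularity of the responses. With probabilities bounded away from zero and one globally attracting mode, there is at most one invariant measure. Continuity at almost every state then gives existence, attractivity, and predictable time averages.

The result has limitations. The required ensemble size is far beyond practical values, and we have not optimized it. We give no rate of convergence, and we do not prove existence of an invariant measure for general Borel responses. The argument does not cover non-invertible filters, such as a moving maximum, or controllers that are not fully actuated. It would be especially useful to replace ``almost every'' by a non-linearity condition that can be checked on a given filter.

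\end{document}
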